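\documentclass[notitlepage,aps,nofootinbib,onecolumn,prl]{revtex4-1}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=3.2cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\dd}{{\rm d}}

\begin{document}

\title{Optimal Forfeits in Auctions with Affiliated Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When bidders' signals are affiliated, the seller's revenue depends on what the losers forfeit. We ask which forfeit is best. We study symmetric increasing equilibria of auctions in which each bid carries a price, paid on winning, and a forfeit, paid on losing. When values and payments are nonnegative and the forfeit is at most $\beta$ times the price, we find the optimal auction under a regularity condition. For $\beta\le1$ the condition holds for lognormal private values and for several standard copula models. For $\beta=1$ the optimal expected payment is the infimum of the right-endpoint Riemann sums of the Krishna--Morgan bid integral. When payments are unrestricted, we give a necessary and sufficient condition for forfeits to leave the bidders no surplus at all. It holds in the symmetric Gaussian model with linear values, from private to common, for every positive correlation and any number of bidders. If the correlation is at least $1/2$, the winner simply pays her bid. For lognormal private values of moderate dispersion, the whole surplus is extracted with nonnegative payments.

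\vspace{5mm}
\noindent
\textit{Keywords:} All-pay Auction, Forfeits, Affiliation, Optimal Auction, Surplus Extraction
\end{abstract}

\maketitle

\section{1.~Introduction}

Sealed-bid auctions differ in what they ask of the losers. In a first-price auction a loser pays nothing. In an all-pay auction she pays her whole bid. In the `sad loser' auction of Riley \& Samuelson \cite{RS} she pays her bid while the winner pays nothing. With independent signals these differences do not affect expected revenue \cite{Myerson,RS}. With affiliated signals they do, because a bidder with a high signal expects strong rivals, and so considers any given bid more likely to lose.

Milgrom \& Weber \cite{MW} ranked the standard auctions under affiliation. Krishna \& Morgan \cite{KM} added the all-pay auction and the war of attrition, under conditions that limit the strength of affiliation. Without such conditions the all-pay auction may have only non-monotone equilibria \cite{CMV}. Kang \& Unwin \cite{KU} then treated the forfeit itself as a variable. They derived bidding equations for entrance fees, fractional forfeits and exponential forfeits, compared each fraction $\beta<1$ with the full forfeit, and asked what other forfeit functions would do. At the other extreme, Cr\'emer \& McLean \cite{CM} and McAfee \& Reny \cite{MR} showed that a seller can often take all, or nearly all, of the surplus by making each bidder bet on her rivals' reports.

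Here we optimize over the forfeit. Each bid carries a price and a forfeit, both arbitrary functions of that bid alone, and the highest bid wins. As in \cite{MW,KM,KU}, we consider symmetric increasing equilibria. We have two main results.

First, suppose that values and payments are nonnegative and that the forfeit is at most $\beta$ times the price, where $0<\beta\le\infty$. We give an explicit upper bound on the expected payment of each type, and prove that under a regularity condition one auction attains it for all types at once. For $\beta\le1$ the condition holds for lognormal private values, and for private values with uniform marginals and a Gaussian, Clayton or Frank copula, however strong the affiliation. For the Frank model, and for a two-state common value, it holds for every $\beta$. The usual first-order approach does not solve this problem, because a bidder may be most tempted by a bid far below her own.

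Second, with payments unrestricted, we characterize when forfeits leave the bidders nothing. This happens throughout the symmetric, positively correlated Gaussian model with linear values, in which low types have negative values and may face negative prices. For lognormal private values of moderate dispersion it happens with nonnegative payments. With enough correlation, the auction in both models is a first-price auction with a forfeit schedule. In the lognormal case that auction is optimal among all mechanisms with voluntary participation.

Our analysis is related to work on contracting with one agent whose type is correlated with a public signal. Riordan \& Sappington \cite{RiS} showed that a coarse signal can suffice for full extraction under curvature conditions. The tangency argument in Theorem~\ref{thm:extract}(i) is their idea, with winning or losing as the signal. Demougin \& Garvie \cite{DG}, Gary-Bobo \& Spiegel \cite{GS} and Danau \& Vinella \cite{DV} added limited liability, and Lemma~\ref{lem:link} uses the likelihood-ratio reasoning of that literature and of the linkage principle \cite{MW}. Bounding payments along chains of types goes back to Rochet \cite{Rochet}. Keeping all downward incentive constraints and checking the upward ones afterwards is a method of Moore \cite{Moore}; see also Yang \cite{Yang}. In our problem the upward constraints can fail for the contracts suggested by the downward ones, and the main step is to repair them at no cost. Baik \& Hwang \cite{BH} optimize over win-or-lose payments for ambiguity-averse bidders with independent values. We know of no earlier solution of the problem under affiliation.

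Section 2 sets out the model. Section 3 finds the optimal capped forfeit, and Section 4 compares it with linear forfeits and the classical auctions. Section 5 treats unrestricted forfeits, and Section 6 concludes. The longer proofs are in the appendices.

\section{2.~Background: Affiliated Signals and Forfeits}

There are $n\ge2$ risk-neutral bidders and one object. Bidder $i$ observes a signal $X_i$, her type, in an open and possibly unbounded interval $I=(a,\bar a)$. The joint density of the signals is positive, symmetric and affiliated, that is, log-supermodular. Her value $V_i=u(X_i,X_{-i})$ is nondecreasing in all signals and symmetric in those of her rivals. It is integrable, both unconditionally and given any value of $X_i$.

Let $Y=\max_{j\ne1}X_j$, with density $f(\cdot|x)$ and distribution function $F(\cdot|x)$ given $X_1=x$. Define $v(x,y)=E[V_1|X_1=x,Y=y]$ and
\[
V(z,x)=\int_a^z v(x,y)f(y|x)\,\dd y,\qquad G(z,x)=-\partial_xF(z|x).
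\]
We assume throughout that $F$ and $V$ are continuously differentiable on $I^2$ and that $G>0$. We set $F$, $V$ and $G$ to zero at $z=a$. The following standard facts come from Theorems 2--5 and Lemma 1 of \cite{MW}.

\begin{lemma}[MW]\label{lem:MW}
The density $f(y|x)$ is log-supermodular, and $F(y|x)/F(z|x)$ is nonincreasing in $x$ for $y<z$. The functions $v(x,y)$ and $E[V_1|X_1=x,\ y<Y<z]$ are nondecreasing in all their arguments.
\end{lemma}

The benchmark for our results is the equilibrium of the all-pay auction found in \cite{KM}.

\begin{theorem}[KM]
If values are nonnegative and $v(x,y)f(y|x)$ is increasing in $x$, the all-pay auction has a symmetric equilibrium in which type $x$ bids
\begin{equation}\label{eq:KM}
\int_a^x v(y,y)f(y|y)\,\dd y .
\end{equation}
\end{theorem}

A \emph{forfeit auction} consists of a set of real bids, with a price and a forfeit for each bid. The highest bidder wins and pays the price of her bid. Every other bidder pays the forfeit of her own bid. A bidder may also stay out and receive zero. If the price is strictly increasing, bids can be relabeled by their prices, and we call the auction \emph{pay-your-bid}. This is the format of \cite{KU}. If the forfeit is strictly increasing, we may instead view the auction as an all-pay auction with a rebate or surcharge for the winner. We impose neither property.

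An \emph{increasing equilibrium} is a symmetric equilibrium in which the types in some set $T=\{x\in I:x\ge r\}$ bid according to a strictly increasing function, the other types stay out, and every type acts optimally. Write $w(z)$ and $\ell(z)$ for the price and forfeit of the bid made by type $z$, and call this pair the \emph{contract} at $z$. Type $x$ obtains from that bid the payoff
\[
\Pi(z,x)=V(z,x)-w(z)F(z|x)-\ell(z)\bigl(1-F(z|x)\bigr).
\]
Let $U(x)=\Pi(x,x)$ on $T$ and $U(x)=0$ off $T$. Equilibrium requires
\begin{equation}\label{eq:IC}
U(x)\ge0\quad\text{and}\quad U(x)\ge\Pi(z,x)\qquad\text{for all }x\in I,\ z\in T.
\end{equation}
Conversely, measurable functions $w,\ell$ satisfying \eqref{eq:IC} define a forfeit auction with bid set $T$, in which it is an equilibrium for each type in $T$ to bid her signal. The expected payment of type $x\in T$ is $e(x)=V(x,x)-U(x)$, and the revenue is $nE[e(X_1)\mathbf 1_{X_1\in T}]$.

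\section{3.~Auctions with Capped Forfeits}

In this section and the next, values are nonnegative. For $0<\beta<\infty$, a contract is \emph{$\beta$-capped} if $0\le\ell\le\beta w$. It is \emph{$\infty$-capped} if $w,\ell\ge0$. An auction is $\beta$-capped if all its contracts are. Thus $\beta=1$ says that losing never costs more than winning, while $\beta=\infty$ only says that the seller never pays a bidder.

Put $(\mu,\nu)=(1,\beta)$ for finite $\beta$ and $(\mu,\nu)=(0,1)$ for $\beta=\infty$, and let
\[
H(z,x)=\mu F(z|x)+\nu\bigl(1-F(z|x)\bigr).
\]
A contract at $z$ is capped exactly when its expected cost to type $x$ has the form $tH(z,x)+t'F(z|x)$ with $t,t'\ge0$. We call it \emph{full} if $t'=0$, so that $(w,\ell)=t(\mu,\nu)$.

\begin{lemma}\label{lem:link}
A capped contract at $z$ that costs type $z$ the amount $e$ costs each type $x>z$ at most $eH(z,x)/H(z,z)$, with equality if it is full.
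\end{lemma}
\begin{proof}
The ratio $F/H$ is increasing in $F$, and hence decreasing in $x$.
\end{proof}

Combining Lemma~\ref{lem:link} with \eqref{eq:IC} gives, for $z<x$ in $T$,
\begin{equation}\label{eq:down}
e(x)\le V(x,x),\qquad e(x)\le V(x,x)-V(z,x)+e(z)\frac{H(z,x)}{H(z,z)}.
\end{equation}
These inequalities can be iterated along any \emph{chain} $z_1<\dots<z_k=x$ in $T$. With $z_0=a$, the best bound obtained in this way is
\begin{equation}\label{eq:estar}
e^*(x)=\inf\ \sum_{j=1}^k\left(\int_{z_{j-1}}^{z_j}v(z_j,y)f(y|z_j)\,\dd y\right)\prod_{i=j}^{k-1}\frac{H(z_i,z_{i+1})}{H(z_i,z_i)},
\end{equation}
where the infimum is over all finite chains ending at $x$. Let $U^*(x)=V(x,x)-e^*(x)$ on $T$, and $U^*=0$ off $T$. For $\beta=1$ the products equal one. If also $T=I$, the sums are the Riemann sums of \eqref{eq:KM} in which the bidder's own signal is frozen at the right endpoint of each cell.

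To attain the bound we need a regularity condition in the spirit of Myerson \cite{Myerson}. Fix $a\le y<z<\bar a$ and define the following functions of $x$:
\[
A=F(z|x)-F(y|x),\qquad \bar v=\frac{V(z,x)-V(y,x)}{A},\qquad
N=\begin{cases}1&\beta\le1\\ H(z,x)&\beta>1\end{cases},\qquad q=\frac AN.
\]
Here $A$ is the extra chance of winning gained by bidding as $z$ rather than as $y$, and $\bar v$ is the expected value of those extra wins. Where $q'<0$, regard $x\mapsto(q,\bar v)$ as a demand curve. Its marginal revenue is
\[
m=\frac{(\bar vq)'}{q'}=\bar v+\frac{\bar v'q}{q'}.
\]
We call the model \emph{regular for $\beta$} if, for all such $y$ and $z$:
\begin{itemize}
\item[(R1)] $G(y,x)/G(z,x)$ is nonincreasing in $x$;
\item[(R2)] on the set $\{q'<0\}$, the function $m^+=\max(m,0)$ is nondecreasing if $\beta\le1$, and $m$ is nondecreasing if $\beta>1$.
\end{itemize}

\begin{theorem}\label{thm:main}
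Suppose values are nonnegative. Fix $\beta\in(0,\infty]$ and the set $T$ of types who bid.
\begin{itemize}
\item[(i)] Every increasing equilibrium of a $\beta$-capped forfeit auction has $e\le e^*$ on $T$.
\item[(ii)] If the model is regular for $\beta$, then some $\beta$-capped forfeit auction has an increasing equilibrium with $e=e^*$ on $T$. Its contracts are $\ell(z)=e^*(z)-D(z)F(z|z)$ and $w(z)=\ell(z)+D(z)$, where
\begin{equation}\label{eq:D}
D(z)=\max\left\{\frac{(\mu-\nu)e^*(z)}{H(z,z)},\ \sup_{x<z}\frac{V(z,x)-e^*(z)-U^*(x)}{F(z|x)-F(z|z)}\right\}.
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}[Proof sketch]
Part (i) is the iteration of \eqref{eq:down}. For (ii), take finitely many types and treat them in increasing order. Give each type the full contract that makes her indifferent to her best lower option. Regularity yields a dichotomy. Either this contract tempts no lower type, or it can be replaced by a capped contract with the same expected payment which no type prefers to that lower option. In the second case the replacement puts no new constraint on higher types, so it costs nothing. The existence of a suitable contract at $z$ amounts to inequalities involving at most three types at a time, and these pass to the continuum. The full proof is in Appendices A and B.
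\end{proof}

In a regular model the optimal revenue is therefore $nE[e^*(X_1)\mathbf 1_{X_1\in T}]$, and only the cutoff $r$ remains to be chosen. The next result, proved in Appendix C, shows that regularity allows arbitrarily strong affiliation.

\begin{proposition}\label{prop:regular}
The following models are regular for every $n\ge2$.
\begin{itemize}
\item[(a)] For $\beta\le1$: private values $V_i=X_i>0$ with $F(z|x)=P(\alpha(z)-B(x))$, where $P$ is a distribution function with positive log-concave density, $\alpha$ is increasing, and $xB'(x)$ is positive and nondecreasing. This includes symmetric lognormal values, and values uniform on $(0,1)$ with a Gaussian, Clayton or Frank copula, for every positive dependence parameter.
\item[(b)] For all $\beta$: private values uniform on $(a,a+1)$, $a\ge0$, with a Frank copula of parameter $\theta>0$.
\item[(c)] For all $\beta$: a common value in $\{0,1\}$ with conditionally independent and identically distributed signals, each normalized to equal the posterior probability of the value $1$.
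\end{itemize}
\end{proposition}

Economically, a forfeit discourages a bidder from shading her bid, since she considers a loss more likely than does the type she would imitate. For the same reason it encourages lower types to overbid. Formula \eqref{eq:D} sets each forfeit as high as the cap and the lower types allow. The content of the theorem is that, in a regular model, accommodating the lower types costs the seller nothing.

\section{4.~Auctions with Linear and Nonlinear Forfeits}

We now compare the optimum with familiar formats. If every contract is full, we have the fractional forfeit of \cite{KU} for $\beta<1$, the all-pay auction for $\beta=1$, and the sad loser auction for $\beta=\infty$. The three corollaries below are proved in Appendix D. The first needs no regularity.

\begin{corollary}\label{cor:linear}
Suppose an auction with only full contracts has an increasing equilibrium with $w,\ell$ continuous and $U(x)\to0$ as $x\downarrow\inf T$. If $\beta>1$, suppose also that $G(x,x)/(1-F(x|x))$ is integrable near $\inf T$. Then $e=e^*$.
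\end{corollary}

Under these conditions no nonlinear forfeit with the same cap improves on the linear one. The second corollary places the optimal forfeit above the sealed-bid auctions ranked in \cite{MW,KM}.

\begin{corollary}\label{cor:top}
Suppose the model is regular for $\beta=\infty$. Consider any auction in which the highest bid wins, a loser pays a nonnegative function of her own bid, and the winner pays a nonnegative function of the two highest bids. In an increasing equilibrium, each type pays at most what she pays in the optimal $\infty$-capped auction with the same $T$. This covers the first-price, second-price and all-pay auctions and the war of attrition.
\end{corollary}

The third gives a closed form in a case where the linear forfeit fails.

\begin{corollary}\label{cor:closed}
Let $\beta=1$, $V_i=X_i$ and $T=I$. Suppose $g(x)=F(x|x)-xG(x,x)$ is nonpositive below some $x_0\in I$ and nonnegative above it. Then $U^*(x)=\int_a^xg(s)^+\dd s$. In any forfeit auction with these payoffs, the types above $x_0$ have $w=\ell$, and the types $z$ below $x_0$ have
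\begin{equation}\label{eq:private}
w(z)=z-\frac{F(z|z)\bigl(1-F(z|z)\bigr)}{G(z,z)},\qquad \ell(z)=\frac{F(z|z)^2}{G(z,z)}.
\end{equation}
\end{corollary}

As an explicit example, take three bidders with private values uniform on $(0,1)$ and the Clayton copula with parameter $1$. Then
\[
F(z|x)=\bigl(1+2x(1/z-1)\bigr)^{-2},\qquad g(x)=\frac{2x-1}{(3-2x)^3}.
\]
The strategy \eqref{eq:KM} would give type $x$ the payoff $\int_0^xg$, which is negative for $x\le1/2$, so it is not an equilibrium. In the optimal auction with $\beta=1$, the types $z\le1/2$ have
\begin{equation}\label{eq:clayton}
w(z)=\frac{z(1-z)}{3-2z},\qquad \frac{\ell(z)}{w(z)}=\frac1{4(1-z)^2},
\end{equation}
and the higher types have $\ell=w$ with $w'(z)=zf(z|z)$. This is a pay-your-bid auction in which the forfeited fraction rises from $1/4$ to $1$ and then stays there. The bidders' total expected payoff is $\frac34(\frac34-\ln2)\approx0.043$. In the second-price auction it is $6\ln2-\frac94\ln3-\frac32\approx0.187$.

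In general, chains with long steps cannot be omitted from \eqref{eq:estar}. Take two bidders in the Frank model on $(0,1)$, with $\beta=1$ and $T=I$. Participation and the local incentive constraints give only the bound $U(x)\ge\sup_{z\le x}\int_z^xg$. By the formulas of Appendix C,
\[
g(x)=F(x|x)\bigl[1-\theta x\bigl(1-F(x|x)\bigr)\bigr],\qquad
\frac{F(x|x)}{1-F(x|x)}=\frac{1-e^{-\theta x}}{1-e^{-\theta(1-x)}}.
\]
Thus $g\le1$, $g<0$ on $(2/\theta,1/2]$, and $g\to-\infty$ pointwise as $\theta\to\infty$. For large $\theta$ the local bound at $x=1/2$ is therefore zero. Yet $U^*(x)\ge xF(z|x)-zF(z|z)>0$ for small $z$, because $F(z|x)\ge e^{-\theta}F(z|z)$. The option of making a very low bid thus forces a rent that the local constraints miss.

\section{5.~Auctions with Unrestricted Forfeits}

We next remove the cap, and allow values and payments of either sign. Define
\[
J(z,x)=-\frac{\partial_xV(z,x)}{G(z,x)},
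\]
which is the slope of the curve $x\mapsto(F(z|x),V(z,x))$. The expected cost of a contract is an affine function of the probability of winning. To leave type $z$ with nothing and attract no other type, it must be a tangent that lies above this curve:
\begin{equation}\label{eq:tangent}
V(z,x)\le V(z,z)+J(z,z)\bigl(F(z|x)-F(z|z)\bigr)\qquad\text{for all }x,z\in I.
\end{equation}
The same condition governs a much larger class of mechanisms. In a \emph{win-or-lose mechanism} the bidders send messages simultaneously, the object is allocated by an arbitrary rule, and each bidder's payment depends only on her own message and on whether she receives the object. The rules may differ across bidders, and participation is voluntary.

\begin{theorem}\label{thm:extract}
(i) There is a forfeit auction with an increasing equilibrium in which all types bid and $U\equiv0$ if and only if \eqref{eq:tangent} holds. Its contracts are necessarily
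\begin{equation}\label{eq:zero}
\ell^\circ(z)=V(z,z)-J(z,z)F(z|z)\ge0,\qquad w^\circ(z)=\ell^\circ(z)+J(z,z).
\end{equation}
Condition \eqref{eq:tangent} holds whenever $J(z,x)$ is nondecreasing in $x$.

(ii) Suppose values are positive and $V_i>V_j$ whenever $X_i>X_j$. If \eqref{eq:tangent} fails, the supremum of revenue over all win-or-lose mechanisms and all their Bayes--Nash equilibria is strictly less than $E[\max_iV_i]$.
\end{theorem}

\begin{proof}
With $U\equiv0$, condition \eqref{eq:IC} says that $V(z,x)-\ell(z)-(w(z)-\ell(z))F(z|x)$ has maximum zero at $x=z$. The first-order condition gives $w(z)-\ell(z)=J(z,z)$. The formulas \eqref{eq:zero} follow, and the maximum property becomes \eqref{eq:tangent}. By Lemma~\ref{lem:MW}, $V/F$ is nondecreasing in $x$, so $F\partial_xV+VG\ge0$, which gives $\ell^\circ\ge0$. Finally, the derivative in $x$ of $V(z,x)-J(z,z)F(z|x)$ is $G(z,x)\bigl(J(z,z)-J(z,x)\bigr)$. This proves the last claim of (i). Part (ii) is proved in Appendix E.
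\end{proof}

For $V_i=X_i$ we have $J=x-F/G$, which is nondecreasing in $x$ when $1/F(z|x)$ is convex in $x$. The contracts are then those of \eqref{eq:private}. In the three-bidder example above, using \eqref{eq:clayton} for all $z\in(0,1)$ extracts the whole surplus with nonnegative payments. In the Frank model $w^\circ(z)=z-1/\theta$ for every $n$, so the auction is pay-your-bid, and its payments are nonnegative if $a\ge1/\theta$. The Gaussian model also satisfies the condition.

\begin{theorem}\label{thm:gauss}
Let $n\ge2$, and let the signals be jointly normal with mean zero, variance $s^2$ and pairwise correlation $\rho\in(0,1)$.
\begin{itemize}
\item[(i)] Let $V_i=v_0+X_i+\lambda\sum_{j\ne i}X_j$ with $0\le\lambda\le1$. Then \eqref{eq:tangent} holds, so the auction \eqref{eq:zero} always sells and raises $E[\max_iV_i]$. Its forfeit is strictly increasing. If $\rho\ge1/2$ it is pay-your-bid, with negative bids permitted.
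\item[(ii)] Let $V_i=e^{X_i}$ and $\kappa=s\sqrt{\pi(1-\rho^2)/2}$. If $\kappa\le\rho$, then \eqref{eq:tangent} holds and the auction \eqref{eq:zero} raises $E[\max_iV_i]$ with nonnegative payments. If $\kappa\le2\rho-1$ it is also pay-your-bid.
\end{itemize}
\end{theorem}

\begin{proof}[Proof sketch]
Here $F(z|x)=P(z-\rho x)$, and affiliation makes $P'$ log-concave. For linear values this alone makes $J$ nondecreasing in $x$. For lognormal values we also need a lower bound on $P'$ at the median that is uniform in $n$, which Gaussian isoperimetry provides. The full proof is in Appendix F.
\end{proof}

For instance, suppose log-values have correlation $3/4$ and standard deviation at most $0.6$. Then, for any number of bidders, a first-price auction with a suitable nonnegative forfeit schedule is efficient and leaves the bidders nothing. Economically, the forfeit is itself a bet on the rivals' signals. In these models the single bet on whether one's bid loses is all that the seller needs.

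\section{6.~Concluding Remarks}

We have determined the best forfeit under a proportional cap, among increasing equilibria of regular models with nonnegative values. A linear forfeit is optimal when it sustains an increasing equilibrium as in Corollary~\ref{cor:linear}. In general, the optimal auction lowers the forfeit below the cap just where lower types would otherwise overbid. Without a cap, forfeits can remove all of the bidders' rent exactly when the tangent condition \eqref{eq:tangent} holds.

These results have limits. The schedules depend on the distribution of signals, and we have not shown that the equilibrium is unique. The bound of Theorem~\ref{thm:main} applies to pay-your-bid auctions, but the price that attains it need not be increasing, as \eqref{eq:clayton} on $(0,1)$ shows for $\beta=\infty$. In such cases the best pay-your-bid auction remains to be found. We also leave open the capped problem without regularity, and whether pooling or non-monotone equilibria can raise more under a cap.

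Two extensions proposed in \cite{KU} seem particularly promising. Forfeits that depend on a loser's rank give the seller more than two outcomes to price, and so escape Theorem~\ref{thm:extract}(ii). Risk aversion makes large forfeits costly, and might take the place of the cap.

\appendix

\section{Appendix A: A Dichotomy for One Step of a Chain}

The \emph{payoff function} of a contract at $z$ is $x\mapsto\Pi(z,x)$. We treat staying out as a full contract at $a$, with $t=0$ and payoff function zero.

\begin{lemma}\label{lem:step}
Suppose values are nonnegative and the model is regular for $\beta$. Let $\phi(x)=V(y,x)-tH(y,x)$, where either $y=a$ and $t=0$, or $y\in I$, $t\ge0$ and $\phi(y)\ge0$. For each $z\in I$ with $z>y$ there is a full contract at $z$ whose payoff function $\hat\phi$ satisfies $\hat\phi(z)=\phi(z)$. Moreover, one of the following holds:
\begin{itemize}
\item[(1)] $\hat\phi(x)\le\phi(x)$ for all $x\le z$;
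\item[(2)] some capped contract at $z$ has a payoff function $\psi$ with $\psi(z)=\phi(z)$ and $\psi\le\phi$ on $I$, and $\hat\phi(x)\le\phi(x)$ for all $x\ge z$.
\end{itemize}
\end{lemma}

\begin{proof}
Use the functions $A,\bar v,N,q,m$ of Section 3, and put
\[
d=(\mu-\nu)t,\qquad k=(\bar v-d)q,\qquad p=F(z|\cdot)/N,\qquad b=\min(\beta,1).
\]
Since $H(y,x)=H(z,x)-(\mu-\nu)A(x)$, we have
\begin{equation}\label{eq:split}
V(z,\cdot)-\phi=tH(z,\cdot)+Nk,\qquad H(z,\cdot)/N=b+(1-b)p .
\end{equation}

\emph{Step 1: the full contract.} We claim that $\bar v(z)\ge d$. This is clear if $d\le0$. Otherwise $\beta<1$ and $y\in I$. Then $\phi(y)\ge0$ and Lemma~\ref{lem:MW} give
\[
d\le t\le \frac{V(y,y)}{H(y,y)}\le\frac{V(y,y)}{F(y|y)}\le\bar v(z).
\]
As $\bar v$ is nondecreasing, $K=\{x:\bar v(x)\ge d\}$ is an upper subinterval of $I$ containing $z$. Let $\tau=N(z)k(z)/H(z,z)\ge0$. By \eqref{eq:split}, the required full contract has $\hat\phi=V(z,\cdot)-(t+\tau)H(z,\cdot)$.

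\emph{Step 2: $p'<0$, and $q'/p'$ is nondecreasing.} Let $\gamma=1-G(y,\cdot)/G(z,\cdot)$. This is continuous, it is nondecreasing by (R1), and $A'=-\gamma G(z,\cdot)$. If $\beta\le1$, then $p'=-G(z,\cdot)$ and $q'/p'=\gamma$. If $\beta>1$, then $N'=-(\mu-\nu)G(z,\cdot)$, and differentiation gives
\[
p'=-\nu G(z,\cdot)/N^2,\qquad \nu q'/p'=\gamma N-(\mu-\nu)A .
\]
Because $\gamma N'=(\mu-\nu)A'$, the Stieltjes differential of the last expression is $N\,\dd\gamma\ge0$.

\emph{Step 3: with $\sigma=k'/p'$, the function $\sigma^+$ is nondecreasing on $K$.} We have
\[
\sigma=(q'/p')(\bar v-d)+\bar v'q/p'.
\]
At points of $K$ where $q'\ge0$, both terms are nonpositive. By Step 2 the set $\{q'<0\}$ is an upper interval, and on it $\sigma^+=(q'/p')(m-d)^+$. Both factors are nonnegative and nondecreasing, by Step 2 and (R2). For $\beta\le1$ we use here that $d\ge0$, so that $(m-d)^+=(m^+-d)^+$.

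\emph{Step 4: the two cases.} For every constant $c\ge\sigma(z)^+$,
\begin{equation}\label{eq:line}
k(x)\le k(z)+c\,\bigl(p(x)-p(z)\bigr)\qquad\text{for }x\le z.
\end{equation}
Indeed, on the part of $K$ below $z$ we have $(k-cp)'=p'(\sigma-c)\ge0$ by Step 3. Off $K$ we have $k(x)<0\le k(z)$ and $p(x)>p(z)$.

Suppose first that $\sigma(z)\le(1-b)\tau$, and take $c=(1-b)\tau$. By \eqref{eq:split}, the right side of \eqref{eq:line} is $\tau H(z,x)/N(x)$, and alternative (1) follows.

Suppose instead that $\sigma(z)>(1-b)\tau$, and take $c=\sigma(z)>0$. By Step 3, $\sigma\ge c$ above $z$, so \eqref{eq:line} holds on all of $I$. That is, $k\le c_0+cp$, where $c_0=k(z)-cp(z)$. Define
\[
\psi=V(z,\cdot)-tH(z,\cdot)-N(c_0+cp).
\]
Then $\psi\le\phi$, with equality at $z$. By \eqref{eq:split}, $\psi$ is the payoff function of the contract with expected cost
\[
\Bigl(t+\frac{c_0}b\Bigr)H(z,\cdot)+\Bigl(c-\frac{(1-b)c_0}b\Bigr)F(z|\cdot).
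\]
We check that both coefficients are nonnegative. By Lemma~\ref{lem:MW}, the ratio $k/p=(\bar v-d)\bigl(1-F(y|\cdot)/F(z|\cdot)\bigr)$ is nondecreasing on $K$. So $k'p\ge kp'$ at $z$, and dividing by $p'<0$ gives $c_0\ge0$. Next,
\[
c_0+cp(z)=k(z)=b\tau+(1-b)\tau p(z)
\]
and $c>(1-b)\tau$ imply $c_0<b\tau$. Hence $(1-b)c_0/b\le(1-b)\tau<c$, and the contract is capped. Finally, Lemma~\ref{lem:link} gives $\hat\phi\le\psi$ above $z$. Thus alternative (2) holds.
\end{proof}

\section{Appendix B: Proof of Theorem \ref{thm:main}}

Part (i) follows from \eqref{eq:down} by induction along a chain. We prove (ii).

\emph{Finitely many types.} Let $Z=\{z_1<\dots<z_M\}\subset T$, and put $z_0=a$ and $\phi_0=0$. Define recursively
\[
U_Z(z_j)=\max_{i<j}\phi_i(z_j),\qquad e_Z(z_j)=V(z_j,z_j)-U_Z(z_j),
\]
\[
\phi_j(x)=V(z_j,x)-e_Z(z_j)\frac{H(z_j,x)}{H(z_j,z_j)},
\]
and set $U_Z=0$ on $I\setminus T$. Then $\phi_j(z_j)=U_Z(z_j)\ge0$. Unwinding the recursion shows that $e_Z(z_j)$ is the minimum of the sums in \eqref{eq:estar} over chains in $Z$ ending at $z_j$. In particular $e_Z\ge0$.

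We now label each index as \emph{kept} or \emph{replaced}, beginning with $0$ as kept. We shall arrange that each $j\ge1$ has a kept \emph{parent} $i<j$, and a capped contract at $z_j$ whose payoff function $\psi_j$ satisfies $\psi_j(z_j)=U_Z(z_j)$, such that:
\begin{itemize}
\item if $j$ is kept, then $\psi_j=\phi_j$, and $\phi_j(x)\le\phi_i(x)$ for $x\le z_j$;
\item if $j$ is replaced, then $\psi_j\le\phi_i$ on $I$, and $\phi_j(x)\le\phi_i(x)$ for $x\ge z_j$.
\end{itemize}
Suppose this is done for the indices below $j$. At the point $z_j$, the function $\phi$ of any replaced index is at most that of its parent. So the maximum defining $U_Z(z_j)$ is attained at a kept index $i$, which we take as the parent of $j$. Apply Lemma~\ref{lem:step} with $y=z_i$, $\phi=\phi_i$ and $z=z_j$, so that $\hat\phi=\phi_j$. Keep $j$ if alternative (1) holds, and otherwise replace it using alternative (2).

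We claim that
\begin{equation}\label{eq:finite}
\psi_j(x)\le U_Z(x)\qquad\text{for all }j\ge1\text{ and }x\in Z\cup(I\setminus T).
\end{equation}
It suffices to show that $\phi_j(x)\le U_Z(x)$ for kept $j$, and we use induction on $j$. The case $j=0$ is clear. If $x\ge z_j$, then $x\in Z$, and the inequality follows from the definition of $U_Z$. If $x<z_j$, then $\phi_j(x)\le\phi_i(x)\le U_Z(x)$, where $i$ is the parent.

\emph{All types.} Describe a contract at $z$ by its expected cost $e(z)\ge0$ to type $z$ and by $D=w-\ell$. It costs type $x$ the amount $e(z)+D\bigl(F(z|x)-F(z|z)\bigr)$, and it is capped exactly when
\[
\frac{(\mu-\nu)e(z)}{H(z,z)}\le D\le\frac{e(z)}{F(z|z)}.
\]
For $x\ne z$ let
\[
C(z,x)=\frac{V(z,x)-e(z)-U(x)}{F(z|x)-F(z|z)}.
\]
The constraint $\Pi(z,x)\le U(x)$ reads $D\ge C(z,x)$ if $x<z$, and $D\le C(z,x)$ if $x>z$. So a suitable $D$ exists if and only if, for all $x<z<x'$,
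\begin{equation}\label{eq:three}
\max\left\{\frac{(\mu-\nu)e(z)}{H(z,z)},\,C(z,x)\right\}\le\min\left\{\frac{e(z)}{F(z|z)},\,C(z,x')\right\}.
\end{equation}

Fix $x<z<x'$ with $z\in T$. By \eqref{eq:finite}, the pair $(e_Z,U_Z)$ satisfies \eqref{eq:three} whenever $Z$ contains $\{x,z,x'\}\cap T$. Enlarge $Z$ by chains that approach the infimum \eqref{eq:estar} at each of these points. Then $e_Z\to e^*$ at these points, so $(e^*,U^*)$ satisfies \eqref{eq:three} too. Consequently the supremum of the lower bounds on $D$, which is \eqref{eq:D}, is finite and satisfies all the upper bounds. Since $0\le e^*(z)\le V(z,z)$, the resulting contracts are capped and satisfy \eqref{eq:IC}.

It remains to check measurability. For fixed $z_1,\dots,z_{k-1}$, the sum in \eqref{eq:estar} is continuous in $x$ on the open set $x>z_{k-1}$. Hence $e^*$ is upper semicontinuous. Similarly, the supremum in \eqref{eq:D} is a lower semicontinuous function of the pair $(z,e^*(z))$. So $D$ is Borel. \qed

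\section{Appendix C: Proof of Proposition \ref{prop:regular}}

(a) We have $G(z,x)=B'(x)P'(\alpha(z)-B(x))$, so (R1) follows from the log-concavity of $P'$. As a function of $B$, the probability $A$ is the integral of $P'$ over a translate of a fixed interval. It is therefore log-concave, since convolution preserves log-concavity \cite{Prekopa}. On $\{A'<0\}$ the elasticity
\[
\eta=-\frac{xA'}A=xB'(x)\left(-\frac{\dd\ln A}{\dd B}\right)
\]
is a product of positive nondecreasing functions. Since $\bar v=x$, we have $m^+=x(1-1/\eta)^+$, which is nondecreasing.

Gaussian signals with mean zero have $F(z|x)=P(z-\rho x)$ with $P'$ log-concave, as shown in Appendix F. Lognormal values therefore have $B=\rho\ln x$. The Gaussian copula has $B=\rho\Phi^{-1}(x)$, where $\Phi$ is the standard normal distribution function. In that case $xB'$ is the increasing function $\rho\Phi/\Phi'$ evaluated at $\Phi^{-1}(x)$.

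The Clayton and Frank copulas with parameter $\theta>0$ are
\[
\Bigl(\sum_ix_i^{-\theta}-n+1\Bigr)^{-1/\theta}\qquad\text{and}\qquad
-\frac1\theta\ln\left(1-\frac{\prod_i(1-e^{-\theta x_i})}{(1-e^{-\theta})^{n-1}}\right).
\]
Both are affiliated, being Archimedean with completely monotone generators \cite{MS}. Differentiating in $x_1$ at $(x,z,\dots,z)$ gives, respectively,
\[
F(z|x)=\bigl(1+(n-1)(z^{-\theta}-1)x^\theta\bigr)^{-1-1/\theta}
\qquad\text{and}\qquad
\frac{F(z|x)}{1-F(z|x)}=\frac{\chi(z)e^{-\theta x}}{1-\chi(z)},
\]
where $\chi(z)=\bigl((1-e^{-\theta z})/(1-e^{-\theta})\bigr)^{n-1}$. In the first case take $P(t)=(1+e^{-t})^{-1-1/\theta}$ and $B=\theta\ln x$. In the second take $P(t)=(1+e^{-t})^{-1}$ and $B=\theta x$. Both densities $P'$ are log-concave.

(b) Shifting the values by $a$ changes only $\alpha$. So (a) gives (R1), and also (R2) for $\beta\le1$. Let $\beta>1$, and let $o(x)=F(z|x)/(1-F(z|x))$, which is a multiple of $e^{-\theta x}$. The corresponding odds at $y$ are $\xi o(x)$ for a constant $\xi\in[0,1)$. Therefore
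\[
Q=\frac1q=\frac{\mu\xi o+\mu+\nu\xi+\nu/o}{1-\xi}
\]
is convex in $x$. On $\{q'<0\}$ we have $m=x-Q/Q'$, so $m'=QQ''/(Q')^2\ge0$.

(c) Let $F_0$ and $F_1$ be the distribution functions of $Y$ given the values $0$ and $1$. Then $F(z|x)=(1-x)F_0(z)+xF_1(z)$ and $V(z,x)=xF_1(z)$. So $G$ does not depend on $x$, which gives (R1). The functions $A$, $\bar vA$ and $N$ are affine in $x$. Hence $q'$ and $(\bar vq)'$ are constant multiples of $N^{-2}$, and $m$ is constant. \qed

\section{Appendix D: Proofs of the Corollaries}

\begin{proof}[Proof of Corollary \ref{cor:linear}]
Let $\delta=e^*-e$, so that $0\le\delta\le U$. The function $e^*$ satisfies \eqref{eq:down}, and all contracts of the auction are full. So for $z<x$ in $T$,
\[
\delta(x)\le\delta(z)\frac{H(z,x)}{H(z,z)}+U(x)-\Pi(z,x).
\]
Since $\Pi(x,z)\le\Pi(z,z)$, we have
\[
U(x)-\Pi(z,x)\le\int_z^x\bigl(\partial_s\Pi(x,s)-\partial_s\Pi(z,s)\bigr)\dd s .
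\]
By continuity this is $o(x-z)$, uniformly on compact subsets of $T$. Iterating over finer and finer partitions of $[z,x]$ gives
\[
\delta(x)\le U(z)\exp\int_z^x\frac{(\nu-\mu)G(s,s)}{H(s,s)}\,\dd s .
\]
The integrand is nonpositive for $\beta\le1$, and is always at most $G(s,s)/(1-F(s|s))$. Letting $z\downarrow\inf T$ gives $\delta(x)=0$. If $\inf T\in T$, then $U$, and hence $\delta$, vanishes there by continuity.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:top}]
A type $x$ who bids as $z$ expects to pay
\[
\int_a^z\zeta(z,y)f(y|x)\,\dd y+\ell(z)\bigl(1-F(z|x)\bigr)
\]
for some $\zeta,\ell\ge0$. For $y<z<x$, the log-supermodularity of $f$ gives
\[
\frac{f(y|x)}{f(y|z)}\le\frac{1-F(z|x)}{1-F(z|z)}.
\]
So \eqref{eq:down} holds with $H=1-F$, and $e\le e^*$. Now apply Theorem~\ref{thm:main}(ii).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:closed}]
For $\beta=1$, formula \eqref{eq:estar} can be rewritten as
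\[
U^*(x)=\sup\ \sum_{j=2}^k\int_{z_{j-1}}^{z_j}\partial_sV(z_{j-1},s)\,\dd s,\qquad
\partial_sV(z,s)=F(z|s)\left(1-\frac{sG(z,s)}{F(z|s)}\right).
\]
Both factors on the right are nondecreasing in $z$, the second by Lemma~\ref{lem:MW}. Hence $\partial_sV(z,s)\le g(s)^+$ for $z<s$, and $0\le U^*(x)\le\int_a^xg^+$. For $x>x_0$, fine chains starting at $x_0$ give equality. In an auction with these payoffs, $U^*-\Pi(z,\cdot)$ has a minimum at $z$. Therefore $g(z)^+=g(z)+(w(z)-\ell(z))G(z,z)$. Together with $\Pi(z,z)=U^*(z)$, this gives the stated contracts.
\end{proof}

\section{Appendix E: Proof of Theorem \ref{thm:extract}(ii)}

Take a sequence of win-or-lose mechanisms and equilibria whose revenue tends to $E[\max_iV_i]$. We shall derive \eqref{eq:tangent}. Let $U_k\ge0$ be the interim payoff of bidder 1 in the $k$th equilibrium. Revenue is welfare minus the bidders' payoffs. So $E[U_k(X_1)]\to0$, and the expected loss of welfare tends to zero.

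Call it an error if bidder 1 receives the object when $Y>X_1$, or does not receive it when $Y<X_1$. An error loses at least the difference between the two highest values. This difference is almost surely positive and does not depend on $k$, so the probability of an error tends to zero. After passing to a subsequence, almost every type $z$ has three properties: she acts optimally in every equilibrium of the sequence, $U_k(z)\to0$, and the probability of an error given $X_1=z$ tends to zero. Call such types good.

Fix a good $z$, and choose optimal messages for her whose error probabilities tend to zero. Let $Q_k(X_{-1})$ be the probability that the $k$th message wins, given the rivals' signals. Then $Q_k\to\mathbf 1_{Y<z}$ in probability given $X_1=z$. The conditional laws of $X_{-1}$ are mutually absolutely continuous, so the same holds given $X_1=x$ for every $x$. By dominated convergence,
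\[
p_k(x)=E[Q_k|X_1=x]\to F(z|x),\qquad W_k(x)=E[V_1Q_k|X_1=x]\to V(z,x).
\]
Let $D_k$ be the winning payment minus the losing payment of the $k$th message. Any good type $x$ could send that message, so
\[
W_k(x)-W_k(z)-D_k\bigl(p_k(x)-p_k(z)\bigr)\le U_k(x)-U_k(z)\longrightarrow0 .
\]
Since $F(z|\cdot)$ is strictly decreasing, taking one good $x$ on each side of $z$ shows that $(D_k)$ is bounded. A limit point $D$ satisfies $V(z,x)-V(z,z)\le D\bigl(F(z|x)-F(z|z)\bigr)$ for all good $x$, and by continuity for all $x$. Differentiating at $x=z$ gives $D=J(z,z)$. So \eqref{eq:tangent} holds for all good $z$, and by continuity for all $z$. \qed

\section{Appendix F: Proof of Theorem \ref{thm:gauss}}

The vector of residuals $\varepsilon_j=X_j-\rho X_1$, $j\ge2$, is independent of $X_1$. Let $P$ be the distribution function of $M=\max_j\varepsilon_j$, which has a smooth positive density. With $t=z-\rho x$,
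\[
F(z|x)=P(t),\qquad G(z,x)=\rho P'(t).
\]
The signals are affiliated because $\rho>0$. By Lemma~\ref{lem:MW}, $P'(z-\rho x)$ is log-supermodular, which means that $P'$ is log-concave. Then $P$ and $1-P$ are log-concave as well \cite{Prekopa}. For $R=P/P'$ we have $R'=1-PP''/(P')^2$, and these two facts give
\begin{equation}\label{eq:R}
0\le R'\le\frac1{1-P}.
\end{equation}

(i) Let $c=1+\lambda(n-1)\rho$ and $\omega(t)=\lambda E[\sum_j\varepsilon_j|M=t]$, which is smooth. Then $v(x,z)=v_0+cx+\omega(z-\rho x)$. Lemma~\ref{lem:MW}, applied to $V_1-X_1$, shows that $v(x,z)-x$ is nondecreasing in both variables. So $\omega'\ge0$ and $c-\rho\omega'\ge1$. Differentiating
\[
V(z,x)=\int_{-\infty}^{z-\rho x}\bigl(v_0+cx+\omega(\xi)\bigr)P'(\xi)\,\dd\xi
\]
in $x$ gives
\[
J(z,x)=v(x,z)-\frac c\rho R(z-\rho x).
\]
This is nondecreasing in $x$, so \eqref{eq:tangent} holds. As $\lambda\le1$, the winner has a highest value, and the revenue is $E[\max_iV_i]$.

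Now put $j(z)=J(z,z)$, and evaluate $P$, $R$ and $\omega$ at $(1-\rho)z$. Then
\[
j'=c+(1-\rho)\Bigl(\omega'-\frac c\rho R'\Bigr).
\]
Differentiating \eqref{eq:zero}, and using $\partial_xV=-JG$, gives
\[
(\ell^\circ)'=\bigl(v(z,z)-j\bigr)P'-j'P=\Bigl(\frac c\rho-j'\Bigr)P=(1-\rho)\Bigl(\frac c\rho-\omega'+\frac c\rho R'\Bigr)P>0 .
\]
By \eqref{eq:R} and $\omega'\ge0$,
\[
(w^\circ)'=\frac c\rho P+(1-P)j'\ \ge\ \frac c\rho\bigl(2\rho-1+(1-\rho)P\bigr),
\]
which is positive when $\rho\ge1/2$.

(ii) Here $V(z,x)=e^xP(t)$, so
\[
J=e^x\Bigl(1-\frac R\rho\Bigr),\qquad \partial_xJ=e^x\Bigl(1+R'-\frac R\rho\Bigr).
\]
Let $h(u)=P'(P^{-1}(u))$ for $0<u<1$. This function is positive, and it is concave because $h'(P)=P''/P'$ is nonincreasing.

The variable $M$ is a Lipschitz function of a standard Gaussian vector, with constant $s_0=s\sqrt{1-\rho^2}$. The Gaussian isoperimetric inequality \cite{Borell} therefore gives $P(t_0+\delta)\ge\Phi(\delta/s_0)$ for all $\delta>0$, where $t_0$ is the median of $M$. Letting $\delta\downarrow0$ yields $2h(1/2)\ge1/\kappa$.

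Put $u=P(t)$. By concavity, $h(u/2)\le h(u)-\frac u2h'(u)$, and $h(u)/u$ is nonincreasing. Hence
\[
\frac{1+R'}R=\frac{2h(u)}u-h'(u)\ \ge\ \frac{h(u/2)}{u/2}\ \ge\ 2h(1/2)\ \ge\ \frac1\kappa .
\]
If $\kappa\le\rho$, it follows that $\partial_xJ\ge0$, and \eqref{eq:tangent} holds.

Finally, let $S=R(1-P)=u(1-u)/h(u)$. Concavity gives $h(u)\ge2h(1/2)\min(u,1-u)$, so $S\le\kappa$. With $P$, $R$ and $S$ evaluated at $(1-\rho)z$, the contracts \eqref{eq:zero} are
\[
\ell^\circ(z)=\frac{e^zPR}\rho,\qquad w^\circ(z)=e^z\Bigl(1-\frac S\rho\Bigr).
\]
Both are nonnegative when $\kappa\le\rho$. By \eqref{eq:R}, $S'=R'(1-P)-P<1$. Therefore
\[
(w^\circ)'=\frac{e^z}\rho\bigl(\rho-S-(1-\rho)S'\bigr)>\frac{e^z}\rho(2\rho-1-\kappa),
\]
and the price is strictly increasing when $\kappa\le2\rho-1$. \qed

\end{document}
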